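# The Minimax Regret of Transfer Learning via Causal Bounds with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Confounded offline data do not identify the mean rewards of a contextual bandit, but they confine those rewards to intervals. Gong, You and Zhang used such causal bounds to reduce the reward class to $N$ functions and the action set $\mathcal A$ to $K(w)$ actions in context $w$. They proved regret $O\big(\sqrt{\mathbb E[K(W)]\,T\log(\delta^{-1}N\log T)}\big)$. We characterize the minimax regret in terms of the intervals themselves. The rate is $\inf_{\epsilon}\{T\epsilon+\sum_{k<N}\gamma_k(\epsilon)/k\}$, where $\gamma_k(\epsilon)$ is an explicit price of exploration when $k+1$ candidate functions remain. One algorithm attains this rate without knowing the horizon or the context distribution. For atomless contexts and intervals that meet $[1/4,3/4]$, we prove a lower bound that matches up to a universal constant, including the dependence on the confidence level. It matches at every horizon if $N\ge|\mathcal A|^2$, and at all large horizons if $N\ge|\mathcal A|\log^2N$. For arbitrary $N$ and $T$, the gap is $O(\sqrt{\log\log N})$. In particular, the bound above improves to $O\big(\sqrt{T\,\mathbb E[(K(W)-1)\log(eN/(\delta K(W)))]}\big)$. We also show that this guarantee is impossible if the contexts may arrive in an arbitrary order.

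## 1 Introduction

An online learner often inherits records from an agent who acted on variables that were never logged. Such records do not determine the effect of an action. They do give an interval for that effect in each context, and the learner can use these intervals to explore less.

Gong, You and Zhang (2023) developed this idea for general reward classes. They keep the subclass $\mathcal F^*$ that respects the intervals. In context $w$, they keep the set $\mathcal A^*(w)$ of actions that are optimal for some member of $\mathcal F^*$. Write $N=|\mathcal F^*|$ and $K(w)=|\mathcal A^*(w)|$. Their main regret theorem (Theorem 10) states that, with probability at least $1-\delta$,

$$
\mathrm{Reg}(T)=O\Big(\sqrt{\mathbb E[K(W)]\,T\log(\delta^{-1}N\log T)}\Big). \tag{1}
$$

This bound charges equally for every surviving action, even one that can be better than the others by only a negligible amount. It also charges $\log N$ in every context, although large action sets stop mattering once few candidate functions remain. In this paper, we quantify both effects and show that together they determine the minimax regret.

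### 1.1 Our Contributions

**A regret bound that uses the intervals.** We summarize the causal bounds by the loss $\Delta_j(w)$ from keeping only $j$ actions in context $w$. Theorem 1 bounds the regret by an explicit functional of these losses. It implies (1) under the same assumptions and can be smaller by a power of $T$.

**Matching lower bounds for given causal bounds.** Theorem 2 fixes the intervals and the context distribution, and takes the worst class of $N$ functions. It shows that our functional is the minimax regret up to a universal constant in three broad cases, and up to $O(\sqrt{\log\log N})$ otherwise. The main step constructs one instance on which the exploration costs for different numbers of candidates add up.

**A separation from arbitrarily ordered contexts.** Proposition 1 shows that ordering the contexts can increase the regret by a factor of order $\sqrt{\log\log N}$. Our rate therefore cannot follow from any guarantee that holds for all context sequences.

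### 1.2 Related Works

**Bandits with causal bounds.** Zhang and Bareinboim (2017, 2021) introduced causal bounds as a tool for transfer in bandits. Sharma et al. (2020) studied bounds on the means in multi-armed and linear models. Gong, You and Zhang (2023), the closest work, build on the algorithm of Simchi-Levi and Xu (2022).

**Finite classes and expert advice.** With $K$ actions, Agarwal et al. (2012) proved a lower bound of order $\sqrt{KT\log N/\log K}$ under realizability. For expert advice, Kale (2014) proved an upper bound of order $\sqrt{KT\log(eN/K)}$. Ito (2024) matched it for learners who act before seeing the advice, and Chase, Ito and Mehalel (2025) matched it for adaptively chosen advice. Neither of these two lower bounds applies in our model.

For action sets of varying size, the best upper bound we know is due to Cesa-Bianchi et al. (2024). Applied to the greedy policies of $\mathcal F^*$, it gives expected regret of order

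$$
\sqrt{T(\bar K-1)\log(eN/\bar K)},\qquad \bar K=\mathbb E[K(W)], \tag{2}
$$

plus additive logarithmic terms. Corollary 1 improves on (2) as well as (1).

**General complexity measures.** Foster et al. (2021) bound regret by balancing a per-round exploration cost against a multiple of $\log N$. Qin and Zhang (2026) give a related context-averaged bound, up to logarithmic factors, using offline regression. Our functional takes this form when $N\ge|\mathcal A|^2$. In general it uses a different exploration parameter for each number of remaining candidates.

**Techniques.** Our subroutine is a variant of EXP4 (Auer et al., 2002) with implicit exploration (Neu, 2015). Placing a large prior weight on a baseline appears in Even-Dar et al. (2008). Removing logarithmic factors by staged elimination comes from best-arm identification (Even-Dar, Mannor and Mansour, 2006; Hassidim, Kupfer and Singer, 2020). The lower bound borrows the random assignment of experts to actions from Kale (2014), and the safe action with a hidden good expert from Ito (2024) and Chase, Ito and Mehalel (2025). Its analysis uses the truncated second-moment method (Ingster and Suslina, 2003).

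### 1.3 Organization

Section 2 defines the model and the complexity measure. Section 3 gives the algorithm and its regret bound, and Section 4 gives the lower bounds. Section 5 lists what remains open. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Contextual Bandits with Causal Bounds

The action set $\mathcal A$ is finite, and the contexts $w_1,w_2,\dots$ are independent copies of a random variable $W$. Before round $t$, the agent chooses a randomized policy $\pi_t$ from the past. It then observes $w_t$, plays $a_t\sim\pi_t(\cdot\mid w_t)$, and receives a reward $y_t\in[0,1]$. Given everything that precedes it, $y_t$ has mean $f^*(a_t,w_t)$, where $f^*(a,w)=\mathbb E[Y\mid\mathrm{do}(A=a),W=w]$.

The offline data supply causal bounds $0\le l(a,w)\le h(a,w)\le1$.

**Assumption 1 (Realizability).** The function $f^*$ belongs to a known class $\mathcal F^*$ of $N\ge2$ functions, each satisfying $l\le f\le h$.

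For a policy $\pi$, define

$$
r_f(\pi)=\mathbb E\Big[\max_af(a,W)-\sum_a\pi(a\mid W)f(a,W)\Big],\qquad \mathrm{Reg}(T)=\sum_{t=1}^Tr_{f^*}(\pi_t).
$$

This is the quantity controlled in the proof of (1), and its mean is the usual expected regret.

**Notation.** All functions are measurable, and ties are broken in a fixed order. Logarithms are natural. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ and $r=r_{f^*}$. The set $\mathcal A^*(w)$ contains the greedy action of each $f\in\mathcal F^*$, so $K(w)\le N$.

### 2.2 Pruning Profiles

**Definition 1 (Pruning profile).** A pruning profile is a sequence of functions $1\ge\Delta_1(w)\ge\Delta_2(w)\ge\dots\ge0$, together with nonempty sets $B_j(w)\subseteq\mathcal A$ of size at most $j$, such that

$$
\max_{a\in\mathcal A}f(a,w)-\max_{a\in B_j(w)}f(a,w)\le\Delta_j(w)\qquad\text{for all }f\in\mathcal F^*,\ j,\ w.
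$$

**Example 1.** The *causal profile* is

$$
\Delta_j(w)=\min_{1\le|B|\le j}\Big(\max_{a\notin B}h(a,w)-\max_{a\in B}l(a,w)\Big)_+,
$$

with $B_j(w)$ a minimizer and $\max\emptyset=-\infty$. The *cardinality profile* is $\Delta_j(w)=\mathbb I\{j<K(w)\}$, with $B_j(w)=\mathcal A^*(w)$ for $j\ge K(w)$. The pointwise minimum of two pruning profiles is again a pruning profile, so both can be used at once.

### 2.3 The Price of Exploration

For any nonincreasing sequence of functions $\Delta_j$ with values in $[0,1]$, and for $\gamma,\epsilon>0$, define

$$
d_k(\gamma,w)=\max_{1\le j\le k}\min\{\Delta_j(w),\,j/\gamma\},\qquad D_k(\gamma)=\mathbb E[d_k(\gamma,W)],
$$

$$
\gamma_k(\epsilon)=\inf\{\gamma>0:D_k(\gamma)\le\epsilon\}.
$$

For $p\ge0$, our complexity measure is

$$
\Psi_p(T)=\inf_{\epsilon>0}\{T\epsilon+\Gamma_p(\epsilon)\},\qquad
\Gamma_p(\epsilon)=\sum_{k=1}^{N-1}\frac{\gamma_k(\epsilon)}{k}+p\,\gamma_{N-1}(\epsilon). \tag{3}
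$$

To interpret (3), consider exponential weights with learning rate $1/\gamma$. Exploring $j$ actions costs about $(j-1)/\gamma$ per round, while discarding the others costs $\Delta_j(w)$. The quantity $d_k$ balances these costs when $k+1$ candidate functions remain. If the cost per round must stay below $\epsilon$, each unit of information costs $\gamma_k(\epsilon)$ in regret. Passing from $k+1$ candidates to $k$ takes about $1/k$ units, which explains the sum. The last term pays for a failure probability of $e^{-p}$.

**Lemma 1.** Let $\bar\Delta=\mathbb E[\Delta_1(W)]$.

- (a) $\gamma_k(\epsilon)$ is nondecreasing in $k$ and nonincreasing in $\epsilon$. It vanishes if $\epsilon\ge\bar\Delta$. Otherwise, $\gamma_k(\epsilon)\ge1$ and $D_k(\gamma_k(\epsilon))=\epsilon$.
- (b) $\gamma_k(\lambda\epsilon)\le\gamma_k(\epsilon)/\lambda$ for $\lambda\ge1$, and $\Psi_p(n)\le\sqrt{n/T}\,\Psi_p(T)$ for $n\le T$.
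- (c) $\min\{T\bar\Delta,\ p+\log N\}\le\Psi_p(T)\le T\bar\Delta$.
- (d) $\Psi_p(T)\le(1+p)\Psi_0(T)$.
- (e) $\Psi_p(T)\ge\min\{T\epsilon,\Gamma_p(\epsilon)\}$ for every $\epsilon>0$. If $\epsilon=\Psi_p(T)/(2T)>0$, then $\Gamma_p(\epsilon)\ge T\epsilon$.
- (f) Changing every $\Delta_j(w)$ by at most $z$ changes $\Psi_p(T)$ by at most $Tz$.

## 3 Transfer Learning via Staged Pruning

### 3.1 The Algorithm

The algorithm keeps a policy, called the *incumbent*, and improves it over epochs of doubling length. Within an epoch, it runs exponential weights on a shrinking set of candidate functions. In each stage, either the weight of $f^*$ grows enough for it to survive, or the stage's average policy is already good. The incumbent receives half of the prior weight, which keeps every stage cheap.

Actions are pruned afresh in each stage. Pruning errors therefore do not accumulate across stages, and the pruning rule can depend on the number of remaining candidates.

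**Pruned policies.** Fix an integer $k\ge1$ and a number $g>0$. In context $w$, let $j$ be the smallest index in $\{1,\dots,k\}$ with $\Delta_j(w)\le j/g$. The policy $\pi_f^{k,g}$ maximizes $f(\cdot,w)$ over $B_j(w)$, or over $\mathcal A$ if there is no such index. For any policy $\pi$, the policy $\pi^{[g]}$ plays the action in $B_1(w)$ when $\Delta_1(w)\le1/g$ and follows $\pi$ otherwise.

**Subroutine $\mathsf{EW}$.** The inputs are a finite list of policies, positive weights $x_1$ summing to one, a parameter $g>0$, and a length $n$. In each round $t=1,\dots,n$:

1. Observe $w_t$ and draw a recommendation $b_t(i)$ from each listed policy $i$.
2. Play $a_t\sim q_t$, where $q_t(a)=\sum_{i:b_t(i)=a}x_t(i)$, and observe $y_t$.
3. Multiply the weight of each $i$ with $b_t(i)=a_t$ by $\dfrac{g\,q_t(a_t)+y_t}{g\,q_t(a_t)+1}$. Normalize to obtain $x_{t+1}$.

The policy $\pi_t$ is thus the $x_t$-mixture of the list. The subroutine returns $x_{n+1}$ and the average policy $\frac1n\sum_t\pi_t$.

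**Schedule.** Given $\delta\in(0,1]$, put $p=\log(e/\delta)$ and

$$
L_s=2^sp,\qquad M_s=Ne^{p-L_s},\qquad S=\min\{s:M_s<1\},
$$

$$
k_s=\min\{\lfloor M_s\rfloor,N-1\},\qquad\Lambda=\sum_{s=0}^{S-1}L_s.
$$

Then $M_0=N$ and $M_{s+1}=M_se^{-L_s}$.

**Algorithm 1 (Staged pruning).** The inputs are $\mathcal F^*$, a pruning profile, and $\delta$. The initial incumbent $\pi$ plays the action in $B_1(w)$ and is used in round 1. For $n=1,2,4,\dots$, play rounds $n+1,\dots,2n$ as follows.

1. Choose positive integers $g_0,\dots,g_{S-1}$ that minimize
$$
\widehat Q=\max_{s<S}\sum_{t=1}^nd_{k_s}(g_s,w_t)+G,\qquad G=\sum_{s<S}L_sg_s.
$$
2. If $\sum_{t\le n}\Delta_1(w_t)\le8\Lambda$, call the epoch *idle*. Reset $\pi$ to the initial incumbent, play it throughout, and skip steps 3 and 4. Otherwise call the epoch *active*.
3. Set $\mathcal F_0=\mathcal F^*$. For $s=0,\dots,S-1$:
   - Run $\mathsf{EW}$ with parameter $g_s$ for $n_s=\lceil nL_sg_s/(4G)\rceil$ rounds. Give weight $1/2$ to $\pi^{[g_s]}$ and weight $1/(2|\mathcal F_s|)$ to $\pi_f^{k_s,g_s}$ for each $f\in\mathcal F_s$.
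   - Let $\bar\pi_s$ be the average policy. Let $\mathcal F_{s+1}$ contain the $\lfloor M_{s+1}\rfloor$ members of $\mathcal F_s$ with the largest final weights.
4. For the remaining rounds, run $\mathsf{EW}$ with parameter $Sg_{S-1}$ and uniform weights on the policies $\bar\pi_s^{[g_{S-1}]}$, $s<S$. Its average policy becomes the new incumbent.

In an active epoch, $n>8\Lambda\ge8S$. Step 3 therefore uses at most $n/4+S\le n/2$ rounds.

### 3.2 Regret Analysis

**Theorem 1.** Suppose Assumption 1 holds. For every pruning profile, every $\delta\in(0,1]$ and every $T\ge1$, Algorithm 1 satisfies

$$
\|\mathrm{Reg}(T)\|_p\le C\,\Psi_p(T),\qquad p=\log(e/\delta).
$$

In particular, $\mathrm{Reg}(T)\le eC\,\Psi_p(T)$ with probability at least $1-\delta$. The choice $\delta=1$ gives $\mathbb E[\mathrm{Reg}(T)]\le2C\,\Psi_0(T)$.

The cardinality profile gives a direct strengthening of (1).

**Corollary 1.** With the cardinality profile, or any smaller pruning profile, Algorithm 1 satisfies

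$$
\mathrm{Reg}(T)\le C\sqrt{T\;\mathbb E\Big[(K(W)-1)\log\frac{eN}{\delta K(W)}\Big]}
$$

with probability at least $1-\delta$. For $\delta=1$, the same bound holds in expectation.

**Remark 1 (Comparison with the literature).** Relative to (1), Corollary 1 replaces $K$ by $K-1$, replaces $N$ by $N/K(W)$, and removes the $\log T$ inside the logarithm.

Since $x\mapsto(x-1)\log(eN/x)$ is concave, the corollary also implies (2), without its additive terms. The improvement is unbounded. If $K(W)=N$ with probability $1/N$ and $K(W)=1$ otherwise, we obtain $\sqrt T$, whereas (1) and (2) are at least of order $\sqrt{T\log N}$.

The cost is computational. Algorithm 1 enumerates $\mathcal F^*$, while the algorithm behind (1) fits the reward function by least squares.

**Example 2 (Large classes and nested intervals).** For the causal profile, $\gamma_k$ is constant for $k\ge|\mathcal A|$. Hence, if $N\ge|\mathcal A|^2$,

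$$
\Psi_p(T)\asymp\inf_{\gamma>0}\Big\{T\,\mathbb E\Big[\max_{j\ge1}\min\{\Delta_j(W),j/\gamma\}\Big]+\gamma\log(N/\delta)\Big\}.
$$

Suppose one action is known to have mean $1/2$, and action $j=1,\dots,|\mathcal A|-1$ has the interval $[\frac12-\frac1{2j},\frac12+\frac1{2j}]$. No interval rules out an action. Here $\Delta_j=1/(2j)$ for $j<|\mathcal A|$, so

$$
\Psi_0(T)\asymp\min\Big\{T,\ T^{2/3}(\log N)^{1/3},\ \sqrt{|\mathcal A|T\log N}\Big\}.
$$

If $K(w)=|\mathcal A|=T$ and $N=T^2$, both (1) and (2) are vacuous. Theorem 1 gives regret of order $T^{2/3}(\log T)^{1/3}$.

## 4 Minimax Lower Bounds

### 4.1 Optimality for Given Causal Bounds

Fix $l$, $h$ and the law of $W$. Call $x$ *achievable* if, for every class of at most $N$ functions between $l$ and $h$, some algorithm has $\mathbb P(\mathrm{Reg}(T)>x)\le\delta$ on every instance with $f^*$ in that class. The algorithm may depend on the class, the context law, $T$ and $\delta$.

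Let $\mathfrak R_N(T,\delta)$ be the infimum of the achievable values. Define $\mathfrak R_N(T)$ in the same way using the condition $\mathbb E[\mathrm{Reg}(T)]\le x$.

**Assumption 2.** The law of $W$ is atomless, and every interval $[l(a,w),h(a,w)]$ meets $[1/4,3/4]$.

The second condition excludes intervals that force the reward variance to be small. One case of the theorem uses the following notion.

**Definition 2 (Inner profile).** A nonincreasing sequence of nonnegative functions $\underline\Delta_j$, vanishing for $j\ge|\mathcal A|$, is an *inner profile* if the following holds. For each $w$ there are a level $\mu(w)$ and an enumeration $\alpha_0(w),\alpha_1(w),\dots$ of $\mathcal A$ such that $\max_al(a,w)\le\mu(w)\le h(\alpha_0(w),w)$ and, whenever $\underline\Delta_j(w)>0$,

$$
[\mu(w)-\underline\Delta_j(w),\ \mu(w)+\underline\Delta_j(w)]\subseteq[l(\alpha_j(w),w),\,h(\alpha_j(w),w)]\cap[\tfrac18,\tfrac78].
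$$

The causal bounds are *centered* if their causal profile, divided by 32, is an inner profile.

For example, take one action with known mean $1/2$ and give the others the intervals $[\frac12-\rho_j(w),\frac12+\rho_j(w)]$, where $\frac12\ge\rho_1\ge\rho_2\ge\cdots$. These bounds are centered, and their causal profile is $\rho$. Thus every causal profile bounded by $1/2$ arises from centered bounds.

**Theorem 2.** Suppose Assumption 2 holds. Let $0<\delta\le1/8$ and $p=\log(e/\delta)$, and compute $\Psi_p$ from the causal profile. For all $N\ge2$ and $T\ge1$,

$$
\frac{c\,\Psi_p(T)}{\sqrt{\log\log(8N)}}\le\mathfrak R_N(T,\delta)\le C\,\Psi_p(T).
$$

Moreover, $\mathfrak R_N(T,\delta)\asymp\Psi_p(T)$ in each of the following cases:

- (a) $N\ge|\mathcal A|^2$.
- (b) $N\ge|\mathcal A|\log^2N$ and the causal bounds are centered.
- (c) $N\ge|\mathcal A|\log^2N$ and $T\ge T_0$, where $T_0$ depends on $N$, $l$, $h$ and the law of $W$.

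The same statements hold with $\mathfrak R_N(T)$ and $\Psi_0(T)$ in place of $\mathfrak R_N(T,\delta)$ and $\Psi_p(T)$.

At long horizons, the rate has a closed form.

**Corollary 2.** Suppose Assumption 2 holds and $N\ge|\mathcal A|\log^2N$. Let $K_0(w)=\min\{j:\Delta_j(w)=0\}$ for the causal profile. For all sufficiently large $T$,

$$
\mathfrak R_N(T)\asymp\sqrt{T\;\mathbb E\Big[(K_0(W)-1)\log\frac{eN}{K_0(W)}\Big]}.
$$

**Remark 2.** Any law of $K_0(W)$ can be realized by giving $K_0(w)$ actions the interval $[\frac12,\frac34]$ and the others the interval $\{\frac14\}$. Then $K(w)\le K_0(w)$ for every class. In this range of $N$, Corollary 1 is therefore sharp for every prescribed distribution of action-set sizes.

Theorem 11 of Gong, You and Zhang (2023) asserts a lower bound of order $\sqrt{T\,\mathbb E[K(W)]\log N}$ for each class. The example in Remark 1 shows that it cannot hold in that generality. Our lower bounds concern the worst class of a given size.

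### 4.2 The Order of the Contexts

Algorithm 1 relies on each stage seeing the same context distribution. The next result shows that some such condition is necessary. Here the regret of round $t$ is computed under the law of $w_t$.

**Proposition 1.** For every sufficiently large $N$, there are a horizon $T$, integers $N\ge K_1\ge\dots\ge K_T\ge2$, a class of $N$ functions, and independent contexts $w_1,\dots,w_T$ with $K(w_t)\le K_t$, such that every algorithm satisfies

$$
\max_{f^*\in\mathcal F^*}\mathbb E[\mathrm{Reg}(T)]\ge c\sqrt{\log\log N}\,\sqrt{\sum_{t=1}^T(K_t-1)\log\frac{eN}{K_t}}.
$$

If the contexts are instead drawn i.i.d. from the average of these $T$ laws, Corollary 1 gives an upper bound without the factor $\sqrt{\log\log N}$.

## 5 Conclusions

The value of causal bounds for a general finite reward class is described by the functional (3). It strengthens the regret theorem of Gong, You and Zhang without further assumptions, and it equals the minimax regret up to universal constants in the three cases of Theorem 2.

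Three questions remain open. Outside those cases, our bounds can differ by a factor of order $\sqrt{\log\log N}$. For intervals close to 0 or 1, a sharp rate must also account for the small reward variance. Finally, we do not know whether (3) can be attained using only a regression oracle.

# Appendix

We use two standard facts. First, a sum $X$ of independent $[0,1]$-valued variables satisfies the Chernoff bounds

$$
\mathbb Ee^{X-2\mathbb EX}\le1,\qquad\mathbb Ee^{\mathbb EX/2-X}\le1,\qquad\mathbb P(X\ge u)\le(e\,\mathbb EX/u)^u\quad(u>\mathbb EX). \tag{4}
$$

Second, say that $\xi\ge0$ has an *exponential tail* if $\mathbb P(\xi>u)\le e^{-u}$ for all $u\ge0$. Such a variable has $\|\xi\|_q\le q$ for all $q\ge1$. By Markov's inequality, $X_+$ has an exponential tail whenever $\mathbb Ee^X\le1$.

## A Proofs for Section 2

### A.1 Proof of Lemma 1

(a) The function $D_k$ is continuous and nonincreasing, equals $\bar\Delta$ on $(0,1]$, and tends to zero at infinity. It is also nondecreasing in $k$. All claims follow.

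(b) The first claim follows from $D_k(\gamma/\lambda)\le\lambda D_k(\gamma)$. For $\lambda=\sqrt{T/n}$, it gives $n\lambda\epsilon+\Gamma_p(\lambda\epsilon)\le(T\epsilon+\Gamma_p(\epsilon))/\lambda$, which proves the second.

(c) By (a), $\Gamma_p(\epsilon)=0$ for $\epsilon\ge\bar\Delta$, and $\Gamma_p(\epsilon)\ge p+\log N$ otherwise.

(d) Let $j,k\le k'$ and $i=\lceil jk/k'\rceil$. Then $i\le\min\{j,k\}$, so

$$
\min\{\Delta_j,\ jk/(k'\gamma)\}\le\min\{\Delta_i,\ i/\gamma\}.
$$

Hence $D_{k'}(\gamma k'/k)\le D_k(\gamma)$ and $\gamma_{k'}/k'\le\gamma_k/k$. Taking $k'=N-1$ and summing over $k$ gives $\gamma_{N-1}\le\Gamma_0$.

(e) The first claim holds because $\Gamma_p$ is nonincreasing. The second follows from $T\epsilon+\Gamma_p(\epsilon)\ge\Psi_p(T)$.

(f) If $D_k\le D_k'+z$, then $\gamma_k(\epsilon+z)\le\gamma_k'(\epsilon)$. Apply this in both directions. ∎

## B Proofs for Section 3

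### B.1 Proof of Theorem 1

We analyze the subroutine, then one epoch, and then the choice of the parameters $g_s$.

**Lemma 2.** In $\mathsf{EW}$, let $m$ be the number of distinct recommendations in a round, and let $v=\mathbb E[m\,\mathbb I\{m\ge2\}]$. For each listed policy $i$, there is a variable $\xi$ with an exponential tail such that

$$
\sum_{t=1}^nr(\pi_t)\le n\Big(r(i)+\frac vg\Big)+g\log\frac{x_{n+1}(i)}{x_1(i)}+g\xi.
$$

*Proof.* Write $q=q_t(a_t)$ and $z=(1-y_t)/(1+gq)$. The update factor is $1-z$, and the normalizing constant is $1-qz$. We have

$$
\frac1{1-z}\le1+\frac{1-y_t}{gq},\qquad qz\ge\frac{1-y_t}{g}-\frac1{g^2q}.
$$

Therefore

$$
\frac{x_t(i)}{x_{t+1}(i)}=\frac{1-qz}{1-z\,\mathbb I\{b_t(i)=a_t\}}
\le1-\frac{1-y_t}g+\frac1{g^2q}+\mathbb I\{b_t(i)=a_t\}\frac{1-y_t}{gq}.
$$

Averaging over $a_t$ and $y_t$ bounds the conditional mean of this ratio by

$$
1+\frac1g\Big(\sum_aq_t(a)f^*(a,w_t)-f^*(b_t(i),w_t)\Big)+\frac m{g^2}.
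$$

When $m=1$, the ratio equals one and the bracket vanishes, so the last term can be dropped.

Now average over the context and the recommendations. Given the past, the mean of the ratio is at most $\exp\{(r(i)-r(\pi_t))/g+v/g^2\}$. It follows that

$$
X=\frac{x_1(i)}{x_{n+1}(i)}\exp\Big\{\frac1g\sum_{t=1}^n\big(r(\pi_t)-r(i)\big)-\frac{nv}{g^2}\Big\}
$$

has mean at most one. Take $\xi=(\log X)_+$. ∎

For the parameters chosen in step 1 of an epoch of length $n$, whether idle or active, put

$$
D=\max_{s<S}D_{k_s}(g_s),\qquad Q=nD+G.
$$

**Lemma 3.** Condition on the history before an active epoch. Let $\pi$ and $\pi'$ be its old and new incumbents. There is a variable $V\ge0$ with $\|V\|_p\le23Q$ such that the regret of the epoch is at most $nr(\pi)+V$, and $nr(\pi')\le2V$.

*Proof.* The definitions of the pruned policies give

$$
r(\pi_{f^*}^{k,g})\le D_k(g),\qquad r(\pi^{[g]})\le r(\pi)+D_1(g). \tag{5}
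$$

**Step 1: the exploration cost.** Consider stage $s$, with $k=k_s$ and $g=g_s$. Let $j$ be the index used by the pruning rule in context $w$.

- If $j=1$, all recommendations agree.
- If $2\le j\le k$, then $m\le j+1\le3(j-1)$. Minimality of $j$ gives $d_k(g,w)\ge(j-1)/g$.
- If there is no such index, then $m\le|\mathcal F_s|+1\le k+2\le3k$ and $d_k(g,w)\ge k/g$.

In every case, $m\,\mathbb I\{m\ge2\}/g\le3d_k(g,w)$. Thus $v/g_s\le3D$.

**Step 2: comparison with the incumbent.** Let $R_s$ be the regret of stage $s$. Apply Lemma 2 conditionally on the history before that stage. Together with (5), it gives

$$
R_s\le n_s(r(\pi)+4D)+g_s(\log2+\xi_s).
$$

Hence $\sum_sR_s\le nr(\pi)+V'$, where $V'=4nD+\sum_sg_s(1+\xi_s)$. Since $1\le p\le L_s$, we have $\|V'\|_p\le4nD+2G\le4Q$.

**Step 3: comparison with $f^*$.** Let $\xi_s'$ be the variable from Lemma 2 for $\pi_{f^*}^{k_s,g_s}$ if $f^*\in\mathcal F_s$, and zero otherwise. Each $\xi_s'$ has an exponential tail.

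Since $\mathcal F_S=\emptyset$, there is a stage $s$ with $f^*\in\mathcal F_s\setminus\mathcal F_{s+1}$. In that stage, the initial weight of $f^*$ is at least $1/(2M_s)$. Its final weight is at most $1/(\lfloor M_{s+1}\rfloor+1)\le1/M_{s+1}$. The weight therefore grows by a factor of at most $2e^{L_s}$, and

$$
r(\bar\pi_s)=\frac{R_s}{n_s}\le4D+\frac{g_s}{n_s}(2L_s+\xi_s')\le4D+\frac{4G}n\Big(2+\frac{\xi_s'}{L_s}\Big).
$$

The stage is random, so we bound its ratio $\xi_s'/L_s$ by the sum over all stages. That sum has $p$-norm at most $\sum_sp/L_s\le2$. Consequently,

$$
\Big\|n\min_sr(\bar\pi_s)\Big\|_p\le4nD+16G.
$$

**Step 4: the new incumbent.** Put $g=g_{S-1}$. In step 4 of the algorithm, $v\le S\,\mathbb P(\Delta_1(W)>1/g)$, so $v/(Sg)\le D_1(g)\le D$. By Lemma 2 and (5), the regret $R$ of that step satisfies

$$
R\le n\min_sr(\bar\pi_s)+2nD+Sg(\log S+\xi'').
$$

The last term has $p$-norm at most $S^2pg\le3L_{S-1}g\le3G$. Hence $\|R\|_p\le19Q$. The step lasts at least $n/2$ rounds, so $nr(\pi')\le2R$. Take $V=V'+R$. ∎

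Let $V_n$ be the variable of Lemma 3 if the epoch of length $n$ is active, and let $V_n=n\bar\Delta$ if it is idle. The two inequalities for the epoch's regret and its new incumbent then hold in both cases.

**Lemma 4.** Unconditionally, $\|V_n\|_p\le C\,\Psi_p(n)$.

*Proof.* Since $M_{S-1}\ge1$, we have $Sp\le\Lambda\le2(p+\log N)$. Also, $L_s=2\log(M_{s-1}/M_s)$ for $s\ge1$. Monotonicity of $\gamma_k$ in $k$ therefore gives

$$
\sum_{s<S}L_s\gamma_{k_s}(\epsilon)\le p\,\gamma_{N-1}(\epsilon)+2\int_1^N\gamma_{\lfloor x\rfloor}(\epsilon)\frac{dx}x\le2\Gamma_p(\epsilon). \tag{6}
$$

Let $X_s(g)=\sum_{t\le n}d_{k_s}(g,w_t)$, and define

$$
\zeta_s=\sup_{g\in\{1,2,\dots\}}\big(nD_{k_s}(g)/2-X_s(g)-g\big)_+.
$$

By (4), a union bound, and $\sum_{g\ge1}e^{-g}<1$, each $\zeta_s$ has an exponential tail. Since $g_s\le G$, the chosen parameters satisfy $Q\le3\widehat Q+2\sum_s\zeta_s$.

Fix $\epsilon>0$, and compare the minimizer in step 1 with the deterministic choice $g_s^\circ=\lfloor\gamma_{k_s}(\epsilon)\rfloor+1$. By (4), $X_s(g_s^\circ)\le2n\epsilon+\zeta_s'$, where $\zeta_s'$ has an exponential tail. By (6),

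$$
\widehat Q\le2n\epsilon+\sum_s\zeta_s'+2\Gamma_p(\epsilon)+\Lambda.
$$

Each of $\sum_s\zeta_s$ and $\sum_s\zeta_s'$ has $2p$-norm at most $2pS\le2\Lambda$. Taking norms and then the infimum over $\epsilon$ gives

$$
\|Q\|_{2p}\le6\Psi_p(n)+13\Lambda. \tag{7}
$$

By Lemma 3,

$$
\|V_n\|_p\le23\,\|Q\,\mathbb I\{\text{active}\}\|_p+\|n\bar\Delta\,\mathbb I\{\text{idle}\}\|_p.
$$

**Case 1: $n\bar\Delta\ge\Lambda$.** Lemma 1(c) gives $\Lambda\le2\Psi_p(n)$, so (7) controls the first term. In an idle epoch, (4) gives $n\bar\Delta\le16\Lambda+2\zeta$ for a variable $\zeta$ with an exponential tail. The second term is thus at most $18\Lambda$.

**Case 2: $n\bar\Delta<\Lambda$.** Lemma 1(c) gives $n\bar\Delta/2\le\Psi_p(n)\le\Lambda$, which controls the second term. By (4),

$$
\mathbb P(\text{active})\le\Big(\frac{en\bar\Delta}{8\Lambda}\Big)^{8\Lambda}\le\Big(\frac{n\bar\Delta}\Lambda\Big)^{2p}.
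$$

Cauchy–Schwarz and (7) now give $\|Q\,\mathbb I\{\text{active}\}\|_p\le19n\bar\Delta\le38\Psi_p(n)$. ∎

*Proof of Theorem 1.* Per-round regret is nonnegative, so we may complete the last epoch. The initial incumbent has regret at most $\bar\Delta$. For $n\ge2$, the incumbent entering the epoch of length $n$ satisfies $nr(\pi)\le4V_{n/2}$. Summing over the powers of two below $T$ gives

$$
\mathrm{Reg}(T)\le2\bar\Delta+5\sum_{n=2^i<T}V_n.
$$

Lemma 1(c) gives $\bar\Delta\le\Psi_p(T)$. Lemmas 4 and 1(b) give $\|V_n\|_p\le C\sqrt{n/T}\,\Psi_p(T)$. The geometric sum proves the moment bound. Markov's inequality for $\mathrm{Reg}(T)^p$ gives the probability bound, and Lemma 1(d) gives the expectation bound. ∎

### B.2 Proof of Corollary 1

Here $D_k(\gamma)\le\mathbb E[\min\{K(W)-1,k\}]/\gamma$, so $\gamma_k(\epsilon)\le\mathbb E[\min\{K(W)-1,k\}]/\epsilon$. For every integer $1\le K\le N$,

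$$
(K-1)\log\frac{eN}K\le\sum_{k=1}^{N-1}\frac{\min\{K-1,k\}}k\le2(K-1)\log\frac{eN}K. \tag{8}
$$

It follows that $\epsilon\,\Gamma_p(\epsilon)\le3\,\mathbb E[(K(W)-1)\log(eN/(\delta K(W)))]$. Optimize over $\epsilon$ and apply Theorem 1. ∎

## C Proofs for Section 4

All rewards in this appendix are Bernoulli. We compare a *null* function $f_0$ with alternatives $f_\theta$. The laws $\mathbb P_0$ and $\mathbb P_\theta$ describe the whole interaction, including the agent's randomness. We write $r_0$ and $r_\theta$ for the corresponding policy regrets. Under the null, $\alpha_0(w)$ is an optimal action and has mean $\mu(w)$.

### C.1 Two Testing Lemmas

**Lemma 5.** Suppose an algorithm has $\mathbb P(\mathrm{Reg}(T)>x)\le\delta$ under $f_0$ and under every $f_\theta$. Suppose also that $r_0(\pi)+r_\theta(\pi)>2x/T$ for all $\pi$ and $\theta$.

Modify the algorithm so that it switches permanently to $\alpha_0$ as soon as its next policy would make $\sum_tr_0(\pi_t)$ exceed $x$. Let $E$ be the event that it never switches. The modified algorithm satisfies

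$$
\mathbb E_0[\mathrm{Reg}(T)]\le x,\qquad\mathbb P_0(E)\ge1-\delta,\qquad\mathbb P_\theta(E)\le\delta.
$$

*Proof.* The first claim holds by construction. The two algorithms agree until the switch. Under any reward function, $E$ therefore has the same probability as the event $\sum_tr_0(\pi_t)\le x$ for the original algorithm. On that event, $\sum_tr_\theta(\pi_t)>x$. ∎

A *probe* consists of action sets $P(w)$ of size $m(w)<N$ and gaps $\eta(w)\ge0$, with $\eta(w)=0$ when $P(w)$ is empty. For every $a\in P(w)$, we require

$$
f_0(a,w)=\mu(w)-\eta(w),\qquad[\mu(w)-3\eta(w),\ \mu(w)+\eta(w)]\subseteq[l(a,w),h(a,w)]\cap[\tfrac18,\tfrac78].
$$

A *signed family* of size $n$ on this probe consists of the functions

$$
f_\theta(a,w)=f_0(a,w)+2\eta(w)\sigma_\theta(w)\,\mathbb I\{a=u_\theta(w)\},\qquad\theta=1,\dots,n,
$$

where $u_\theta(w)\in P(w)$ and $\sigma_\theta(w)\in\{\pm1\}$. Where $P(w)$ is empty, we set $f_\theta=f_0$. Conditionally on $(m(W),\eta(W))$, the $n$ signs and the $n$ positions of the actions $u_\theta(W)$ within $P(W)$ must be independent and uniform.

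Such a family exists if the context law is atomless and $(m,\eta)$ takes finitely many values. Indeed, each level set with $m\ge1$ can be split into $(2m)^n$ parts of equal probability.

When $\sigma_\theta(w)=1$, every action outside $P(w)$ loses at least $\eta(w)$ under $f_\theta$. Every action in $P(w)$ loses $\eta(w)$ under $f_0$. Hence, for every policy,

$$
r_0(\pi)+r_\theta(\pi)\ge\tfrac12\mathbb E[\eta(W)]. \tag{9}
$$

Write $m_t=m(w_t)$ and $\eta_t=\eta(w_t)$, and put

$$
J_t=\sum_{t'\le t:\ a_{t'}\in P(w_{t'})}\frac{\eta_{t'}^2}{m_{t'}}.
$$

**Lemma 6.** Let $N\ge3$. Suppose the contexts are independent, and $(f_\theta)_{\theta\le n}$ is a signed family under each context law. Let $H_1\le\dots\le H_T$ be deterministic. If an algorithm always satisfies $8e^{80J_t}\le H_t$ for all $t\le T$, then

$$
\mathrm{TV}\Big(\mathbb P_0,\ \frac1n\sum_\theta\mathbb P_\theta\Big)\le\sqrt\beta+\frac{1+\beta}8,\qquad\beta=\frac{40\log N}n\sum_{t=1}^TH_t^2\,\mathbb E[\eta_t^2].
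$$

*Proof.* We work under $\mathbb P_0$. The likelihood ratio $Z_t^\theta$ starts at one and changes only when $a_t\in P(w_t)$. In that case,

$$
Z_t^\theta=Z_{t-1}^\theta\big(1+2\eta_t\sigma_\theta(w_t)\,\mathbb I\{u_\theta(w_t)=a_t\}\,\chi_t\big),\qquad
\chi_t=\frac{y_t-f_0(a_t,w_t)}{f_0(a_t,w_t)(1-f_0(a_t,w_t))}.
$$

The variable $\chi_t$ has conditional mean zero and conditional variance at most $64/7<10$.

Let $\tau_\theta$ be the first $t$ with $Z_t^\theta>H_t$, and let $I_t=\{\theta:\tau_\theta\ge t\}$. The set $I_t$ is known before round $t$, and its members satisfy $Z_{t-1}^\theta\le H_t$.

**Step 1: the stopped mixture.** Let $\bar Z_t=\frac1n\sum_\theta Z_{t\wedge\tau_\theta}^\theta$, which is a martingale. Whichever action is played, the conditional variance of its increment is at most

$$
\frac{40\eta_t^2}{n^2}\sum_{a\in P(w_t)}\Big(\sum_{\theta\in I_t}Z_{t-1}^\theta\,\sigma_\theta(w_t)\,\mathbb I\{u_\theta(w_t)=a\}\Big)^2.
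$$

Averaging over the signs removes the cross terms and leaves at most $40\eta_t^2H_t^2/n$. Hence $\mathbb E_0(\bar Z_T-1)^2\le\beta$.

**Step 2: the mass that is stopped.** Put $Y_t^\theta=(Z_t^\theta)^2e^{-80J_t}$. For a fixed round $t$, let

$$
U=\sum_{\theta\in I_t}Y_{t-1}^\theta,\qquad U_a=\sum_{\theta\in I_t}Y_{t-1}^\theta\,\mathbb I\{u_\theta(w_t)=a\}.
$$

If $a_t\notin P(w_t)$, no $Y^\theta$ changes. Otherwise, the mean of $\sum_{\theta\in I_t}Y_t^\theta$ over the reward is at most

$$
e^{-80\eta_t^2/m_t}\big(U+40\eta_t^2U_{a_t}\big)\le U+40\eta_t^2\max_{a\in P(w_t)}(U_a-2U/m_t)_+.
$$

Condition on the past and on $(m_t,\eta_t)$, and index the actions by their positions in $P(w_t)$. Each $U_a/H_t^2$ is then a sum of independent $[0,1]$-valued variables, with mean $U/(m_tH_t^2)$. By (4) and Jensen's inequality,

$$
\mathbb E\max_a(U_a-2U/m_t)_+\le H_t^2\log\Big(1+\sum_a\mathbb E\,e^{(U_a-2U/m_t)/H_t^2}\Big)\le H_t^2\log N.
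$$

Summing over rounds gives $\frac1n\sum_\theta\mathbb E_0Y_{T\wedge\tau_\theta}^\theta\le1+\beta$.

On $\{\tau_\theta\le T\}$, the hypothesis on $J_t$ gives $Y_{\tau_\theta}^\theta\ge8Z_{\tau_\theta}^\theta$. Thus $Z'=\frac1n\sum_\theta Z_{\tau_\theta}^\theta\,\mathbb I\{\tau_\theta\le T\}$ has mean at most $(1+\beta)/8$.

**Step 3: total variation.** The likelihood ratio of the mixture is $\frac1n\sum_\theta Z_T^\theta\ge\bar Z_T-Z'$. Therefore

$$
\mathrm{TV}=\mathbb E_0\Big(1-\frac1n\sum_\theta Z_T^\theta\Big)_+\le\mathbb E_0|1-\bar Z_T|+\mathbb E_0Z'.
$$

Steps 1 and 2 bound the two terms. ∎

### C.2 Lower Bounds from an Inner Profile

**Proposition 2.** Suppose the context law is atomless, $0<\delta\le1/8$, and $p=\log(e/\delta)$. Compute $\gamma_k$ and $\Psi_0$ from an inner profile, denoted by $\Delta$ in this subsection.

- (a) For every $\epsilon>0$, we have $\mathfrak R_N(T,\delta)\ge\min\{T\epsilon/7,\ p\gamma_{N-1}(\epsilon)/135\}$.
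- (b) There is a universal $N_0$ with the following property. If $N\ge N_0$ and $\Delta_j\equiv0$ for $j>N/\log^2N$, then $\mathfrak R_N(T,\delta)\ge c\,\Psi_0(T)$.

Both parts use the following observation. If $d=d_k(\gamma,w)>0$, then

$$
\lceil\gamma d\rceil\le k\qquad\text{and}\qquad\Delta_{\lceil\gamma d\rceil}(w)\ge d. \tag{10}
$$

Indeed, an index $j\le k$ attaining the maximum in $d_k$ satisfies $j\ge\gamma d$ and $\Delta_j(w)\ge d$.

*Proof of (a).* We may assume $\gamma=\gamma_{N-1}(\epsilon)>0$. In context $w$, set

$$
d=d_{N-1}(\gamma,w),\qquad m=\lceil\gamma d\rceil,\qquad\eta=d/3,\qquad P=\{\alpha_1,\dots,\alpha_m\}.
$$

Let $f_0$ equal $\mu$ at $\alpha_0$, $\mu-\eta$ on $P$, and $l$ elsewhere. For $\theta=1,\dots,N-1$, obtain $f_\theta$ by raising the mean of $\alpha_{1+(\theta\bmod m)}$ by $2\eta$ wherever $m\ge1$. By (10), these functions respect the causal bounds. Each action in $P$ is raised by at most a fraction $2/m$ of the alternatives. Also, $r_0(\pi)+r_\theta(\pi)\ge\mathbb E[\eta(W)]=\epsilon/3$.

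Suppose the claimed lower bound $x$ were achievable, and apply Lemma 5. The relative entropy between the Bernoulli laws with means $\mu-\eta$ and $\mu+\eta$ is at most $40\eta^2$. Since $\eta/m\le1/(3\gamma)$, the chain rule gives

$$
\frac1{N-1}\sum_\theta\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le80\,\mathbb E_0J_T\le\frac{80}{3\gamma}\,\mathbb E_0[\mathrm{Reg}(T)]\le\frac{27x}\gamma\le\frac p5.
$$

The Bretagnolle–Huber inequality states that $\mathbb P(E^c)+\mathbb Q(E)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$ (Lattimore and Szepesvári, 2020, Theorem 14.2). For some $\theta$, it gives $2\delta\ge\frac12(\delta/e)^{1/5}$. This is false for $\delta\le1/8$. ∎

*Proof of (b).* Rounding each $\Delta_j$ down to a common grid preserves the inner-profile property. By Lemma 1(f), we may therefore assume that the profile takes finitely many values. We may also assume $\epsilon=\Psi_0(T)/(2T)>0$. Then $\Gamma_0(\epsilon)\ge T\epsilon$, and in particular $\epsilon<\bar\Delta$.

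**Step 1: choosing scales.** Let $\kappa_0=1$. Let $\kappa_{i+1}$ be the smallest $k<N$ with $\gamma_k(\epsilon)\ge8\gamma_{\kappa_i}(\epsilon)$, as long as one exists. Call the indices $i$ *scales*, and let $i^*$ be the last one. Put

$$
g_i=\gamma_{\kappa_i}(\epsilon),\qquad\ell_i=\log(N/\kappa_i),\qquad\Sigma=\sum_ig_i\ell_i.
$$

The hypothesis on the profile gives $\kappa_i\le N/\log^2N$, so $2\log\log N\le\ell_i\le\log N$. Furthermore,

$$
T\epsilon\le\Gamma_0(\epsilon)\le\sum_i8g_i(1+\ell_i)\le16\Sigma. \tag{11}
$$

Let $\lambda=4\log\log N$, and call a scale *heavy* if $g_i\ell_i\ge\Sigma/\lambda$. There are at most $\lambda$ heavy scales.

The other scales with $i^*-i<\log\log N$ contribute at most $(\frac14+o(1))\Sigma$ to $\Sigma$, where $o(1)$ depends only on $N$. Since $g_i\ell_i\le8^{i-i^*}\Sigma\log N$, the scales with $i^*-i\ge\log\log N$ contribute $o(1)\Sigma$. For large $N$, the heavy scales thus contribute at least $\Sigma/2$.

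**Step 2: one null function for all scales.** Fix $w$ with $\Delta_1(w)>0$, and let $b_i=d_{\kappa_i}(g_i,w)>0$. Let $m_i\in\{1,2,4,\dots\}$ be the largest power of two with $2m_i-1\le\lceil g_ib_i\rceil$. By (10),

$$
m_i\le\kappa_i,\qquad g_ib_i<4m_i,\qquad b_i\le\Delta_{2m_i-1}(w).
$$

For each value $m$ taken by some $m_i$, put $b^{(m)}=\max\{b_i:m_i=m\}$. Set $f_0=\mu-b^{(m)}/3$ on the block $\{\alpha_m,\dots,\alpha_{2m-1}\}$. These blocks are disjoint. Set $f_0=\mu$ at $\alpha_0$ and $f_0=l$ at all remaining actions. Contexts with $\Delta_1(w)=0$ have no blocks, and there $b_i=0$.

We define one probe for each scale. If $\Delta_1(w)>0$ and

$$
g_i\,b^{(m_i)}\le8m_i, \tag{12}
$$

let $P_i(w)$ be the block of size $m_i$, and let $\eta_i(w)=b^{(m_i)}/3$. Otherwise, let $P_i(w)=\emptyset$. These are valid probes because $b^{(m)}\le\Delta_{2m-1}(w)$. We claim that

$$
\mathbb E[\eta_i(W)]\ge\epsilon/6,\qquad\mathbb E[\eta_i(W)^2]\le8\epsilon\kappa_i/g_i, \tag{13}
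$$

and that, for all $a$ and $w$,

$$
\sum_{i:\,a\in P_i(w)}\frac{g_i\,\eta_i(w)^2}{m_i}\le4\big(\mu(w)-f_0(a,w)\big). \tag{14}
$$

If (12) holds, then $b_i\le b^{(m_i)}\le\min\{\Delta_{m_i}(w),8m_i/g_i\}\le8b_i$. Since $b_i\le\kappa_i/g_i$ and $\mathbb E[b_i]=\epsilon$, the second bound in (13) follows.

Suppose (12) fails, and write $m=m_i$. Choose $i'$ with $m_{i'}=m$ and $b_{i'}=b^{(m)}$. Then $g_{i'}b^{(m)}<4m$, whereas $g_ib^{(m)}>8m$. Hence $i'<i$ and $m\le\kappa_{i-1}$. It follows that

$$
b_{i-1}\ge\min\{\Delta_m(w),\ m/g_{i-1}\}\ge\min\{b^{(m)},\ 8m/g_i\}=8m/g_i\ge2b_i.
$$

The contexts where (12) fails therefore contribute at most $\epsilon/2$ to $\mathbb E[b_i]$. This proves the first bound in (13).

For (14), let $a$ lie in the block of size $m$. The numbers $g_i$ in the sum grow by factors of at least 8, and each is at most $8m/b^{(m)}$. The left side is thus at most $\frac{64}{63}b^{(m)}$, while the right side equals $\frac43b^{(m)}$.

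**Step 3: some scale is explored too little.** For each heavy scale, take a signed family of size $n=\lfloor(N-1)/\lambda\rfloor\ge N/(2\lambda)$ on its probe. Together with $f_0$, these families contain at most $N$ functions.

Suppose $x=10^{-7}T\epsilon$ were achievable. By (9) and (13), Lemma 5 applies. Let $J_t^{(i)}$ denote the process $J_t$ for probe $i$ under the modified algorithm. By (14) and (11),

$$
\sum_ig_i\,\mathbb E_0J_T^{(i)}\le4x\le128\cdot10^{-7}\sum_{i\text{ heavy}}g_i\ell_i.
$$

Some heavy scale $i$ therefore has $\mathbb E_0J_T^{(i)}\le128\cdot10^{-7}\ell_i$. For this scale, $\mathbb P_0(J_T^{(i)}>\ell_i/1000)\le1/8$.

Modify the algorithm once more. If its proposed action would make $J_t^{(i)}$ exceed $\ell_i/1000$, it plays $\alpha_0$ in that round and in all later rounds. Let $E'$ be the event that neither switch occurs. Then $\mathbb P_0(E')\ge3/4$, while $\mathbb P_\theta(E')\le1/8$ for every member of family $i$. The total variation distance between $\mathbb P_0$ and the mixture over this family is thus at least $5/8$.

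For large $N$, Lemma 6 applies with $H_t=e^{\ell_i/8}$. Heaviness and (11) give $T\epsilon\le16\lambda g_i\ell_i$. By (13),

$$
\beta\le C\lambda^2\,\ell_ie^{-3\ell_i/4}\log N\le\frac{C(\log\log N)^3}{\sqrt{\log N}}.
$$

For $N\ge N_0$, the same distance is therefore at most $1/4$, a contradiction. ∎

### C.3 Proof of Theorem 2

From now on, $\Delta$ is the causal profile. The next lemma extracts inner profiles from arbitrary causal bounds.

**Lemma 7.** Under Assumption 2, for every measurable choice of indices $j(w)\ge1$, the sequence

$$
\underline\Delta_i(w)=\tfrac1{32}\,\Delta_{j(w)}(w)\,\mathbb I\{i\le j(w)\}
$$

is an inner profile.

*Proof.* Fix $w$ and omit it from the notation. If $\Delta_j=0$, let $\alpha_0$ maximize $l$ and set $\mu=l(\alpha_0)$.

Otherwise $j<|\mathcal A|$. Put $\rho=\Delta_j/8$, $l'=\max\{l,1/8\}$ and $h'=\min\{h,7/8\}$. By Assumption 2, $l'\le h'$. Moreover, any difference $h(a)-l(b)$ that is changed by this clipping remains at least $1/8$. Hence

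$$
\max_{a\notin B}h'(a)-\max_{a\in B}l'(a)\ge\rho\qquad\text{whenever }1\le|B|\le j. \tag{15}
$$

Let $b$ maximize $l'$, and put $L=l'(b)$. List the actions as $c_1,c_2,\dots$ in nonincreasing order of $h'$. Set $\alpha_i=c_i$ for $1\le i\le j$.

**Case 1: $h'(c_{j+1})\ge L+\rho/2$.** The clipped intervals of $c_1,\dots,c_{j+1}$ all contain $[L,L+\rho/2]$. Take $\alpha_0=c_{j+1}$ and $\mu=L+\rho/4$.

**Case 2: $h'(c_{j+1})<L+\rho/2$.** Applying (15) to $\{c_1,\dots,c_j\}$ gives $l'(c_i)<L-\rho/2$ for $i\le j$. In particular, $b$ is not among these actions. Applying (15) to $\{b,c_1,\dots,c_{j-1}\}$ then gives $h'(c_j)\ge L+\rho$. Take $\alpha_0=b$ and $\mu=L$.

In both cases, $\max_al(a)\le\mu\le h(\alpha_0)$, and the clipped intervals of $\alpha_1,\dots,\alpha_j$ contain $[\mu-\rho/4,\mu+\rho/4]$. ∎

*Proof of Theorem 2.* The upper bounds follow from Theorem 1, since $\Psi_p$ is nondecreasing in $N$. Markov's inequality gives $\mathfrak R_N(T)\ge\mathfrak R_N(T,1/8)/8$. It therefore suffices to bound $\mathfrak R=\mathfrak R_N(T,\delta)$ from below. We may assume $\Psi_p(T)>0$.

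**Step 1: bounds for a single $k$.** Suppose $\gamma=\gamma_k(\epsilon)>0$. Apply Lemma 7 with $j(w)$ attaining the maximum in $d_k(\gamma,w)$. Underlining the quantities computed from this inner profile, we have $\underline D_k(\gamma)\ge\epsilon/32$. Hence $\underline\gamma_k(\epsilon/33)\ge\gamma$, and $\underline\Gamma_0(\epsilon/33)\ge\gamma\log(N/k)$ for $k<N$.

Proposition 2 and Lemma 1(e) now give, for every $\epsilon>0$,

$$
\mathfrak R\ge c\min\{T\epsilon,\ p\,\gamma_{N-1}(\epsilon)\}, \tag{16}
$$

$$
\mathfrak R\ge c\min\{T\epsilon,\ \gamma_k(\epsilon)\log(N/k)\}\qquad(N\ge N_0,\ k\le N/\log^2N). \tag{17}
$$

**Step 2: reduction to $\Psi_0$.** Take $\epsilon=\Psi_p(T)/(2T)$, so that $\Gamma_p(\epsilon)\ge T\epsilon$. If $p\gamma_{N-1}(\epsilon)\ge T\epsilon/2$, then (16) proves all the claims. Otherwise $\Gamma_0(\epsilon)\ge T\epsilon/2$, and Lemma 1(e) gives $\Psi_0(T)\ge\Psi_p(T)/4$.

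It remains to prove the lower bounds with $\Psi_0$ in place of $\Psi_p$. Put $\epsilon_0=\Psi_0(T)/(2T)$, so that $\Gamma_0(\epsilon_0)\ge T\epsilon_0$. If $N<N_0$, then $\Gamma_0\le(1+\log N_0)\gamma_{N-1}$ and (16) suffices. We assume $N\ge N_0$, enlarging $N_0$ if needed.

**Step 3: the general bound.** Let $\Gamma^*(\epsilon)$ be the largest of $\gamma_{N-1}(\epsilon)$ and the numbers $\gamma_k(\epsilon)\log(N/k)$ for $k\le N/\log^2N$. Then $\Gamma_0\le\lambda\Gamma^*$, where

$$
\lambda=1+\sum_{k\le N/\log^2N}\frac1{k\log(N/k)}+\sum_{N/\log^2N<k<N}\frac1k\le C\log\log N.
$$

Take $\epsilon=\epsilon_0/\sqrt\lambda$. Lemma 1(b) gives $\Gamma_0(\epsilon)\ge\sqrt\lambda\,T\epsilon_0$, so $\Gamma^*(\epsilon)\ge T\epsilon$. By (16) and (17), $\mathfrak R\ge c\,\Psi_0(T)/\sqrt\lambda$.

**Step 4: the three sharp cases.** In case (a), take $k=|\mathcal A|\le\sqrt N\le N/\log^2N$. Then $\Gamma_0\le\gamma_k(1+\log N)\le4\gamma_k\log(N/k)$. Apply (17) at $\epsilon_0$.

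In case (b), the inner profile $\Delta/32$ satisfies $\underline D_k\ge D_k/32$. Thus $\underline\gamma_k(\epsilon/32)\ge\gamma_k(\epsilon)$ and $\underline\Psi_0\ge\Psi_0/32$. Apply Proposition 2(b).

In case (c), let $K_0(w)=\min\{j:\Delta_j(w)=0\}$, and apply Lemma 7 with $j(w)=\max\{1,K_0(w)-1\}$. This inner profile and the causal profile are positive at exactly the same indices. For both, monotone convergence gives

$$
\gamma D_k(\gamma)\uparrow\phi_k:=\mathbb E[\min\{K_0(W)-1,k\}]>0\qquad\text{as }\gamma\to\infty.
$$

Hence $\epsilon\gamma_k(\epsilon)\to\phi_k$ as $\epsilon\to0$, and for both profiles

$$
\lim_{T\to\infty}\frac{\Psi_0(T)}{\sqrt T}=2\Big(\sum_{k=1}^{N-1}\frac{\phi_k}k\Big)^{1/2}. \tag{18}
$$

Thus $\underline\Psi_0(T)\ge\Psi_0(T)/2$ for all large $T$, and Proposition 2(b) completes the proof. ∎

### C.4 Proof of Corollary 2

If $K_0(W)=1$ almost surely, both sides vanish. Otherwise, combine Theorem 2(c) with (18) and (8). ∎

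### C.5 Proof of Proposition 1

Consider the integers $s$ with $2\log\log N\le2^s\le\frac12\log N$. Their number is $S'\asymp\log\log N$. For each, define

$$
\ell_s=2^s,\qquad m_s=\lfloor Ne^{-\ell_s}\rfloor,\qquad T_s=\Big\lceil\frac{N^2}{m_s\ell_s}\Big\rceil,\qquad\eta_s=\frac1{60}\sqrt{\frac{m_s\ell_s}{T_s}}.
$$

Since $m_s\ell_s\le N$, we have $N^2\le T_sm_s\ell_s\le2N^2$ and $\eta_s\le1/60$.

The rounds form phases in increasing order of $s$. Phase $s$ has $T_s$ rounds, and its contexts are uniform on a separate copy of $[0,1]$. In this phase, $f_0$ has one action of mean $1/2$ and a probe of $m_s$ actions of mean $1/2-\eta_s$. All other actions have mean zero. Use the trivial bounds $l=0$ and $h=1$.

The class consists of $f_0$ and one signed family of size $N-1$, defined on all phases. In phase $s$, set $K_t=m_s+1$. Then

$$
\sum_t(K_t-1)\log\frac{eN}{K_t}\le\sum_sT_sm_s(1+\ell_s)\le4S'N^2. \tag{19}
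$$

During phase $s$, every algorithm has $J_t\le\sum_{s'\le s}\ell_{s'}/3600\le\ell_s/1800$. For large $N$, Lemma 6 applies with $H_t=e^{\ell_s/8}$, and

$$
\beta\le\log N\sum_s\ell_se^{-3\ell_s/4}\to0\qquad\text{as }N\to\infty.
$$

The null and the mixture are therefore within total variation distance $1/4$.

By (9), along every history the cumulative regrets evaluated under $f_0$ and under any $f_\theta$ sum to at least $\frac12\sum_sT_s\eta_s\ge S'N/120$. Put $x=S'N/240$, and let $E$ be the event that the regret evaluated under $f_0$ is at most $x$. The total variation bound gives

$$
\mathbb P_0(E^c)+\frac1{N-1}\sum_\theta\mathbb P_\theta(E)\ge\frac34.
$$

Some function in the class thus has expected regret at least $3x/8$. By (19), this is at least $c\sqrt{S'}\big(\sum_t(K_t-1)\log(eN/K_t)\big)^{1/2}$. ∎
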